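# Designing Fast Repair Walks: A Dichotomy for Random Starts and Worst-Case Constraint Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A repair walk searches for a solution of a constraint satisfaction problem by taking a violated constraint and resampling its variables from a table shared by all constraints of the same type. We determine when the table can be designed so that the walk is absorbed quickly on every satisfiable instance, whichever violated constraint is selected at each step. For every finite constraint language on a finite domain, and every fixed finite set of states per variable, exactly one of two things happens. Either tables tuned to the number of variables give polynomial expected absorption time from every start, or there are instances and a selection rule for which all tables need exponential time from a uniformly random start. The dividing condition, preservation by a kind of voting rule, is decidable. We then prove that every language with a near-unanimity polymorphism is on the polynomial side once each variable has a constant amount of memory, with no initialization and no restarts. In this model the memory is necessary even for some majority-closed languages, and no constant amount suffices for Horn-SAT.

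## Introduction

A stochastic local search method is an absorbing Markov chain whose transition probabilities are tied: moves with the same features must have the same probability. Ermon, Gomes, Sabharwal, and Selman (2014) turned this observation into a design problem, that of choosing the tied probabilities to minimize expected absorption time. Their method works on the explicit state space, so it is limited to small instances, and the evidence that its designs carry over to large ones is experimental. This leaves a basic question: *for which problems does a design exist that is fast on instances of every size?*

We study this question for the features used by the walks of Papadimitriou (1991) and Schöning (1999), rather than the energy features in the experiments of Ermon et al. These walks take an arbitrary violated constraint and see only its relation and the current values of its variables. Papadimitriou's walk solves 2-SAT in quadratic expected time, from any start and for any choice of violated clauses. Similar walks are known for hypergraph recoloring (McDiarmid 1993) and for row convex and tree convex constraints (Kumar 2006; Kumar et al. 2014). These results give sufficient conditions, each based on a suitable distance to a solution. The closest complete classification that we know concerns a different model. Butti and Dalmau (2021) showed that deterministic, synchronous, anonymous networks solve exactly the languages with symmetric polymorphisms of all arities.

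Our first result is a necessary and sufficient condition over all finite domains (Theorem 1). Fix the language and the finite set of states available to each variable. If the language is preserved by scoring rules, in the sense of Definition 3, then tables depending on the number $n$ of variables give polynomial absorption time from every start. They are obtained from a problem whose dimension does not depend on $n$. Otherwise every table needs time $e^{\Omega(n)}$ from a uniform start under a worst-case choice of violated constraints. This holds even if the table may change with time or with the energy.

Our second result extends the polynomial guarantee for 2-SAT to every language with a near-unanimity polymorphism, using a constant number of bits per variable whose initial contents are arbitrary (Theorem 2). We also show that the criterion differs from the familiar tractable classes. Without memory, it fails for a majority-closed language and holds for a language with no near-unanimity polymorphism. With any constant memory, it fails for Horn-SAT and for linear equations (Theorem 3).

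All lower bounds are unconditional, but they concern worst-case selection. We make no claim about lower bounds under uniformly random selection.

## Repair Walks and Absorption Times

A *language* $\Gamma$ is a finite set of nonempty relations, of arity at most $r$, on a finite domain $D$. An instance applies these relations to tuples of distinct variables. Repeated variables can be handled by adding to $\Gamma$ the relations obtained by identifying coordinates.

Each variable holds a *label* from a finite set $Q$, and a fixed map $\mathrm{val}:Q\to D$ gives its value. We regard this map as part of the label set. The *memoryless* case is $Q=D$ with $\mathrm{val}$ the identity. A tuple $a$ of labels *violates* $R$ if $\mathrm{val}(a)\notin R$.

**Definition 1.** *A **table** $\theta$ assigns to each $R\in\Gamma$ and each violating tuple $a$ a distribution $\theta_{R,a}$ on label tuples. In one step of the **repair walk**, a **selector** picks a violated constraint, possibly at random and depending on the history. If the constraint has relation $R$ and labels $a$, these labels are replaced by a sample from $\theta_{R,a}$. States with no violated constraint are absorbing.*

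If the selector depends only on the current state, the walk is a Markov chain on $Q^n$ with tied transition probabilities. Throughout, constants may depend on $\Gamma$ and $Q$.

An operation on $D$ is a *polymorphism* of $\Gamma$ if, applied coordinatewise, it preserves every relation. It is a *near-unanimity* (NU) operation if it has arity at least three and returns $x$ whenever all but at most one of its arguments equal $x$. A ternary NU operation is a *majority* operation. A language has *bounded width* if a local consistency algorithm decides its instances. Languages with an NU polymorphism have bounded width (Feder and Vardi 1998).

## Optimizing Absorption Time over a Language

View a distribution $\nu$ on $D$ as a population of voters, and the labels as candidates. As in the scoring rules of social choice (Young 1975), each voter charges each candidate a penalty, and the smallest average penalty wins.

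**Definition 2.** *A **score** is a map $d:Q\times D\to\mathbb R$. It is **strict** if $d(q,b)\ne d(q',b)$ whenever $q\neq q'$. A label $a$ is an **$\varepsilon$-clear winner** for $\nu$ if, for all $q\in Q$,*

$$\mathrm E_{b\sim\nu}\,[d(q,b)-d(a,b)]\;\ge\;\varepsilon\,\mathrm E_{b\sim\nu}\,|d(q,b)-d(a,b)|. \tag{1}$$

For a strict score and $\varepsilon>0$, a clear winner is the unique minimizer of the expected penalty. We also call a function $\chi$ *$\varepsilon$-clear* under $\nu$ if $|\mathrm E_\nu\chi|\ge\varepsilon\,\mathrm E_\nu|\chi|$. If all differences $d(q,\cdot)-d(q',\cdot)$ are $\varepsilon$-clear, an $\varepsilon$-clear winner exists.

**Definition 3.** *A score is **$\varepsilon$-sound** if the following holds for every $R\in\Gamma$ and every distribution $\mu$ on $R$: whenever each $a_i$ is an $\varepsilon$-clear winner for the marginal $\mu_i$, the tuple $a$ does not violate $R$. The language is **scorable with $Q$** if a strict $\varepsilon$-sound score exists for every $\varepsilon\in(0,1)$.*

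Soundness becomes more demanding as $\varepsilon$ decreases. For 2-SAT, the score $d(a,b)=\mathbf 1[a\ne b]$ is always sound. Indeed, if both literals of a clause are false with probability above $1/2$, then they are sometimes false together.

**Theorem 1.** *Fix a language $\Gamma$ and a finite label set $Q$.*

1. *If $\Gamma$ is scorable with $Q$, then for every $n$ there is a table, changing one label per step, whose expected absorption time is at most $Cn^{C}$. This holds for every satisfiable instance with $n$ variables, every start and every selector.*
2. *Otherwise there is $c>0$ such that, for all large $n$, some satisfiable instance with $n$ variables and $O(n)$ constraints, and some randomized selector depending only on the current state, have the following property. From a uniformly random start, every table is absorbed within $e^{cn}$ steps with probability at most $e^{-cn}$. The table may even be chosen anew before each selection, as any function of the history.*
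3. *It is decidable which case holds.*

Scorability is a first-order sentence over the reals, so part 3 follows from Tarski's theorem. For the other parts, put $m=|Q||D|$. Relative to a solution $x^*$, a variable $v$ with label $q$ has *type* $(q,x^*_v)$.

### Constructing the table

*Proof of part 1.* After scaling and shifting, a strict score is nonnegative and satisfies $|d(q,b)-d(q',b)|\ge1$ for $q\ne q'$. Let $\rho(\varepsilon)$ be one plus the infimum of the largest entry over all such $\varepsilon$-sound scores. This function is finite and first-order definable, hence semialgebraic. A semialgebraic function of one variable grows at most polynomially (Bochnak, Coste, and Roy 1998, Proposition 2.6.1). Thus $\rho(\varepsilon)\le\varepsilon^{-O(1)}$ as $\varepsilon\to0$.

Let $M=(n+1)^m$ and $\varepsilon=1/(8M)$, and take such a score with entries in $[0,\rho(\varepsilon)]$. For each $R$ and each violating $a$, consider the following zero-sum game. The designer picks a coordinate $i$ and a label $q\ne a_i$, and the opponent picks $b\in R$. The designer pays
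$$h-\varepsilon|h|,\qquad h=d(q,b_i)-d(a_i,b_i).$$
Against any mixed strategy $\mu$, soundness says that some $a_i$ fails (1), so some move has negative expected payment. By the minimax theorem, the designer has a mixed strategy whose expected payment is nonpositive against every $b\in R$. Let this strategy be $\theta_{R,a}$.

Fix a solution $x^*$ and let $\Phi=\sum_v d(q_v,x^*_v)$, where $q_v$ is the label of $v$. Whichever constraint is selected, the increment $\Delta$ of $\Phi$ satisfies
$$\mathrm E\Delta\le\varepsilon\,\mathrm E|\Delta|,\qquad |\Delta|\ge1 .$$

The type counts determine $\Phi$, so it takes at most $M$ values $y_1<y_2<\cdots$, all in $[0,n\rho]$. Let $F$ be piecewise linear, with $F(y_1)=0$ and slope $2-j/M$ on $[y_j,y_{j+1}]$. If $\Phi=y_j$, concavity gives
$$F(\Phi+\Delta)-F(\Phi)\le\Big(2-\frac{j-1/2}{M}\Big)\Delta-\frac{|\Delta|}{2M}.$$
The expectation of the right side is at most $(2\varepsilon-\frac1{2M})\,\mathrm E|\Delta|\le-\frac1{4M}$. Since $0\le F\le2n\rho$, the expected number of steps is at most $8Mn\rho(\varepsilon)$, which is polynomial in $n$. □

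The instance size enters this construction only through the single number $\varepsilon$.

### Trapping every table

The selector will keep every type plentiful. Its control of the type counts resembles the termination problem for probabilistic counter systems (Brázdil et al. 2019). Here, however, one selector must defeat all tables, including those with arbitrarily small probabilities. We need a potential whose curvature along each move is controlled by its slope along that move.

*Proof of part 2.* There is $\varepsilon\in(0,1)$ such that every strict score has a *witness*: a relation $R$, a violating tuple $a$, and a distribution $\mu$ on $R$ such that each $a_i$ satisfies (1) for $\mu_i$. Strict scores are dense and (1) is a closed condition. By compactness, every score has a witness.

**The instance.** Let $x^*$ use all values equally often, up to rounding, and put $N=n/m$. For each $R$, draw $r(3m)^r n$ random tuples of distinct variables, and impose $R$ on those that $x^*$ satisfies.

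For large $n$, a random tuple lies in a given product of variable sets, each of size at least $N/2$, with probability at least $(3m)^{-r}$. There are at most $2^{rn}$ such products, and each is missed with probability at most $e^{-rn}$. We may therefore fix an outcome in which, for each $R$, none is missed.

Call a state *good* if every type has at least $N/2$ variables. In a good state, for every $R$, every label tuple $a$ and every $b\in R$, some $R$-constraint has types $(a_i,b_i)_i$. In particular, good states are not absorbing.

**The potential.** For a type $\sigma$, let $z(\sigma)$ be $N$ minus the number of variables of that type. For a set $U$ of types, let $z(U)=\sum_{\sigma\in U}z(\sigma)$. With $\lambda=\varepsilon/r$ and $\beta=1/(4m)$, define
$$w_U=\exp\big(\lambda z(U)-\lambda\beta N|U|(m-|U|)\big),\qquad V=\sum_U w_U,\qquad d(\sigma)=\sum_{U\ni\sigma}w_U .$$
If neither of $U,U'$ contains the other, then
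$$w_Uw_{U'}=e^{-2\lambda\beta N|U\setminus U'||U'\setminus U|}\,w_{U\cup U'}\,w_{U\cap U'}\le e^{-2\lambda\beta N}V^2 .$$

For types $\sigma,\sigma'$, let $P$ be the total weight of the sets containing $\sigma$ but not $\sigma'$, and define $P'$ symmetrically. The last display gives $\min(P,P')\le2^me^{-\lambda\beta N}V$. Since $P-P'=d(\sigma)-d(\sigma')$,
$$P+P'\le|d(\sigma')-d(\sigma)|+\eta V,\qquad \eta=2^{m+1}e^{-\lambda\beta N}. \tag{2}$$

**The selector.** In a good state, take a witness $(R,a,\mu)$ for the score $d$ just defined. Draw $b\sim\mu$ and select an $R$-constraint with types $(a_i,b_i)_i$. In other states, select the first violated constraint.

The new labels $a'$ are independent of $b$, so condition on them. Put
$$\delta_i(U)=\mathbf 1[(a_i,b_i)\in U]-\mathbf 1[(a'_i,b_i)\in U],\qquad h_i=d(a'_i,b_i)-d(a_i,b_i).$$
The step multiplies $w_U$ by $\exp(\lambda\sum_i\delta_i(U))$. Using $e^x\le1+x+x^2$ for $|x|\le1$, and then (2), we get
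$$V'-V\le\sum_i\sum_Uw_U\big(\lambda\delta_i(U)+\lambda^2r|\delta_i(U)|\big)\le\lambda\sum_i\big(-h_i+\varepsilon|h_i|+\varepsilon\eta V\big).$$
Averaging over $b$ and applying (1) yields $\mathrm EV'\le(1+\eta)V$ in every good state.

By Hoeffding's inequality, the start satisfies $|z(\sigma)|\le\beta N$ for all $\sigma$ with probability $1-e^{-\Omega(n)}$. Such a start is good and has $V\le2^m$. A state that is not good has $z(\sigma)>N/2$ for some $\sigma$, so $V\ge w_{\{\sigma\}}\ge e^{\lambda N/4}$.

Stop the walk when it first leaves the good states. By Markov's inequality, this happens within $k\le1/\eta$ steps with probability at most $2^m(1+\eta)^ke^{-\lambda N/4}=e^{-\Omega(n)}$. □

A union bound over runs shows that uniform restarts do not help in the second case.

## Designing Fast Walks with Constant Memory

We now establish the criterion for a broad class of languages.

**Theorem 2.** *If $\Gamma$ has an NU polymorphism, then it is scorable with some finite label set. Hence a repair walk with $O(1)$ bits per variable, and a table depending on $n$, solves every satisfiable instance in polynomial expected time, from every start and under every selector.*

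A label will record the outcomes of finitely many linear tests on $\nu$. The difficulty is that a strict score cannot distinguish a very small probability from zero.

The proof draws on three earlier ideas. Brady (2022, Proposition 3.13.22) observed that linear programming solutions in general position give the weak Prague instances of Barto and Kozik. Nested supports and trees with few leaves were used for NU constraints by Dalmau et al. (2019). Ramsey's theorem has been used to make solutions depend only on order types (Klin et al. 2015; Jovanović et al. 2016).

Let $t$ be an NU polymorphism of arity $s+1$. By adding dummy arguments, assume $s\ge\max(r,2)$. Write $\langle X\rangle$ for the closure of $X$ under $t$.

### Ranked networks

A *network* is a finite multigraph with a nonempty domain $W_v$ at each node and a binary relation on each edge. Each domain lies in a power of $D$, and each relation projects onto the two domains at its ends. The *closure* of a network replaces all domains and relations by their closures under $t$.

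For a walk $p$ and a set $A$, write $A+p$ for the image of $A$ under the composed relations along $p$, and $A-p$ for its image along the reversed walk. A *tree in* a graph is a finite tree mapped to that graph, edges to edges, not necessarily injectively. A *realization* of a tree in a network assigns values to its vertices consistently with its edges.

**Lemma 1** (Barto and Kozik 2014; 2016, Theorem 5.5). *A network over a language of bounded width has a solution if, for all closed walks $p,q$ at a node $v$ and all $A\subseteq W_v$,*

1. *$A+p=A$ implies $A-p=A$; and*
2. *$A+p+q=A$ implies $A+p=A$.*

The cited statement uses a simple graph and a common domain. We obtain these by subdividing edges with equality relations and by repeating coordinates.

Call a network *ranked* if there are injective, inclusion-increasing maps $\varphi_v:2^{W_v}\to\mathbb Z$ such that every one-step walk $P$ from $v$ to $v'$ satisfies
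$$\varphi_v(A)\le\varphi_{v'}(A+P),\quad\text{with equality only if }A+P-P=A .$$
The next lemma adapts the closure and absorption arguments of Barto and Kozik.

**Lemma 2.** *Pin some nodes of a ranked network to values. If every tree in the closure has a realization respecting the pins, then the closure has a solution respecting the pins.*

*Proof.* Let $B_v$ consist of the values that extend to a pin-respecting realization of every tree in the closure rooted at $v$. Gluing finitely many trees at their roots gives one tree that excludes all other values. So $B_v$ is nonempty and closed under $t$. Attaching this tree across an edge shows that the restriction of the closure to the sets $B_v$ is again a network.

Moreover, $t$ returns an element of $B_v$ if all but one of its arguments lie in $B_v$ and the last lies in $\langle W_v\rangle$. To see this, extend the last argument to any realization of the same tree, and note that $t$ restores the pins. We call this property *absorption*.

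Fix closed walks $p,q$ at $v$. Let $w$ be $p+q$ repeated so often that the relations of $w$ and of its rotations are idempotent under composition, in the original network, the closure and the restriction. Write $w=p+q'$, with steps $P_1,\dots,P_k$. We prove the following in all three networks:

$(*)$ The relation of $w$ is an equivalence on the domain of $v$, and it contains the relation of $p$.

*The original network.* Let $A=\{a\}\cup(\{a\}+w)$, so that $A+w\subseteq A$. Ranks cannot decrease along $w$, so they are constant along it. Hence $A+w=A$, $A-w=A$ and $A+p=A$. These give reflexivity, symmetry and the containment. The rotations of $w$ give equivalences in the same way.

*The closure.* In the original network, take $(a,b)\in P_i$ and continue from $b$ around $w$ for $k-1$ steps. We reach a value equivalent to $a$, so one more round can end at $a$. Thus $P_i^{-1}$ is contained in the relation of the $2k-1$ forward steps following step $i$. Also, by $(*)$, the identity is contained in the relation of $q'+w$.

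Both inclusions pass to the closure, because the closure of a composition is contained in the composition of the closures. Let $e$ be the relation of $w$ there. The first inclusion gives $e^{-1}\subseteq e^{2k-1}=e$, so $e$ is an equivalence. The second puts the relation of $p$ inside $e^2=e$.

*The restriction.* Let $e'\subseteq e$ be the relation of $w$. If $u,u'$ have $e'$-loops and $(u,u')\in e$, then by absorption
$$t(u,\dots,u),\ t(u',u,\dots,u),\ \dots,\ t(u',\dots,u')$$
is an $e'$-path. Hence $(u,u')\in e'$. By finiteness and transitivity, every element of $B_v$ has a looped $e'$-successor and a looped $e'$-predecessor. It follows that $e'=e\cap B_v^2$, which proves $(*)$.

In the restriction, $A+p+q=A$ now makes $A$ a union of classes, so $A+p=A-p=A$. The relations of the restriction are preserved by $t$, so Lemma 1 applies. □

### The labels

Fix $\varepsilon\in(0,1)$ and put
$$H=s2^{|D|},\qquad C_0=10Hs^2r|D|,\qquad \tau_k=(\varepsilon/C_0)^k .$$
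A *test* is a function $h+j\tau_k$ on $D$, where $h:D\to\{-H,\dots,H\}$, $1\le j\le s$ and $1\le k\le3|D|+3$. The index set of the tests does not depend on $\varepsilon$. Let $Q$ be the set of sign vectors on this index set.

Call $\nu$ *clear* if every test is $\varepsilon$-clear under it. Its *pattern* is the vector of signs of the expectations of the tests. Since $|h+j\tau_k|\ge\tau_k$ pointwise, clarity removes small errors:

**(R)** If $\nu$ is clear and $\mathrm E_\nu h>-(j+\varepsilon)\tau_k$, then $\mathrm E_{\nu'}h>-j\tau_k$ for every clear $\nu'$ with the same pattern.

Define $d(q,b)=-\sum_\chi\alpha_\chi q_\chi\chi(b)$, summing over tests. No test vanishes anywhere, so generic positive weights $\alpha_\chi$ make $d$ strict. Suppose $q$ is an $\varepsilon$-clear winner for $\nu$. Comparing $q$ with its single sign flips shows that $\nu$ is clear and has pattern $q$.

Let $\mathcal F$ be the finite instance whose variables are the patterns of clear distributions. It has a constraint $c=R(x_1,\dots,x_k)$, with repetitions allowed, whenever some distribution on $R$ has clear marginals with these patterns. Fix one such distribution $\mu^c$ for each constraint.

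Any solution of $\mathcal F$, extended arbitrarily to $Q$ and used as $\mathrm{val}$, makes $d$ $\varepsilon$-sound. There are finitely many maps $Q\to D$, so one of them would then serve for arbitrarily small $\varepsilon$. **It therefore suffices to prove that $\mathcal F$ is satisfiable.**

For $1\le\ell\le|D|+1$, define
$$D_x^\ell=\{a:\nu(a)>\tau_{3\ell}\},\qquad D_c^\ell=R\cap\textstyle\prod_iD^\ell_{x_i}.$$
Here and below, $\nu$ at $x$ means any clear distribution with pattern $x$. The tests determine these sets, and they are nonempty for variables. Say that $x$ has a *gap at $\ell$* if $D_x^\ell=D_x^{\ell+1}$. Every variable has a gap at some $\ell\le|D|$.

Let $x$ have a gap at $\ell$, and let $A\neq A'$ be subsets of $D_x^\ell$. The test $\mathbf 1_{A'}-\mathbf 1_A+\tau_{3\ell+1}$ has expected absolute value at least $\tau_{3\ell}/2$. Clarity therefore gives
$$|\nu(A')-\nu(A)|\ge(C_0/2-1)\,\tau_{3\ell+1}>s\,\tau_{3\ell+1}, \tag{3}$$
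and the sign of the difference is determined by $x$. So measure defines a linear order $<_x$ on the subsets of $D_x^\ell$.

We work with trees in the incidence multigraph of $\mathcal F$, which has an edge from $c$ to $x_i$ for each position $i$. A realization assigns values to variable vertices and tuples to constraint vertices, agreeing along edges. It is *plain at level $\ell$* if all these lie in the sets $D^\ell$, and *closed at level $\ell$* if they lie in the sets $\langle D^\ell\rangle$. A tree is *small* if it has at most $s$ leaves, all of them variable vertices. A single vertex counts as a leaf.

**Lemma 3.** *Let $T$ be a small tree and $\ell\le|D|$. Let $\Omega$ be its set of plain realizations at level $\ell+1$. Write $W_v=\{\omega(v):\omega\in\Omega\}$ and $[A]_v=\{\omega\in\Omega:\omega(v)\in A\}$.*

1. *$D_v^\ell\subseteq W_v$ at every vertex, and $\nu(D\setminus W_v)<s\tau_{3\ell+2}$ at every variable vertex.*
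2. *Some linear order on the subsets of $\Omega$ extends inclusion and, at each leaf $v$ whose variable $x$ has a gap at $\ell$, orders the sets $[A]_v$ according to $<_x$.*

*Proof.* (1) Root $T$ at a variable vertex $v$. Let $j_u\le s$ be the number of childless vertices at or below $u$. For a variable vertex $u$, let $N_u$ be the set of values with no plain extension at level $\ell+1$ to its subtree. For a constraint vertex $c$, let $N_c$ be the set of values of its parent with no such extension through $c$.

We show by induction that $N_u$ and $N_c$ have measure less than $j_u\tau_{3\ell+2}$ and $j_c\tau_{3\ell+2}$. At a childless vertex the measure is at most $|D|\tau_{3\ell+3}$. At any other variable vertex, take a union bound over the children.

At $c$, draw $b\sim\mu^c$. Its parent coordinate can lie in $N_c$ only if $b\notin D_c^{\ell+1}$ or the coordinate of some child $u$ lies in $N_u$. This has probability at most
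$$r|D|\tau_{3\ell+3}+j_c\tau_{3\ell+2}<(j_c+\varepsilon)\tau_{3\ell+2},$$
and (R) completes the induction.

At the root we obtain the stated bound. It is smaller than $\tau_{3\ell}$, so $D_v^\ell\subseteq W_v$. For constraint vertices, splicing realizations of the branches gives:

**(S)** A tuple in $D_c^{\ell+1}$ belongs to $W_c$ if its coordinate at each neighbor $u$ of $c$ belongs to $W_u$.

In particular, $D_c^\ell\subseteq W_c$.

(2) At the leaves in question, $W_v=D_x^\ell$. If no such order exists, there is a simple cycle made of strict inclusions and of comparisons $[A]_v\to[A']_v$ with $A<_xA'$. Let $h_v$ be the sum of $\mathbf 1_{A'}-\mathbf 1_A$ over the comparisons at the leaf $v$, so $|h_v|\le2^{|D|}$. Summing differences of indicators around the cycle gives
$$\sum_vh_v(\omega(v))\le0\qquad\text{for all }\omega\in\Omega. \tag{4}$$
By (3), every $\mathrm Eh_v$ is nonnegative, and $\mathrm Eh_{v_0}>s\tau_{3\ell+1}$ for some leaf $v_0$. If $T$ is a single vertex, this contradicts (4). Otherwise root $T$ at $v_0$, and define $j_u$ as before.

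For a non-root variable vertex $u$ and $a\in W_u$, let $g_u(a)$ be the maximum of $\sum h_v(\omega(v))$. The sum is over the leaves at or below $u$, and the maximum is over $\omega\in\Omega$ with $\omega(u)=a$. Put $g_u=0$ outside $W_u$. For a constraint vertex $c$, define $g_c$ in the same way as a function of its parent's value, using the leaves below $c$. All these functions are integer-valued and bounded by $H$.

We claim that $\mathrm Eg_u>-j_u\tau_{3\ell+1}$, and likewise for $c$. At leaves, $g_u=h_u$. At other variable vertices, $g_u$ is the sum of $g_c$ over the children.

At $c$, a tuple $b\sim\mu^c$ satisfies the hypotheses of (S) except with probability at most $(s^2+1)\tau_{3\ell+2}$, by part 1. When it does, splicing shows that $g_c$ at the parent coordinate is at least the sum of the functions $g_u$ at the child coordinates. The exceptional tuples cost at most $2H(s^2+1)\tau_{3\ell+2}<\varepsilon\tau_{3\ell+1}$ in expectation. Now (R) proves the claim.

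For the only child $c$ of $v_0$, inequality (4) gives $h_{v_0}+g_c\le0$ everywhere. Yet this function has positive expectation, a contradiction. □

### Assigning the values

*Proof of Theorem 2.* Let $X_\ell$ be the set of variables of $\mathcal F$ with a gap below $\ell$. We construct $f:X_\ell\to D$ by induction, maintaining:

$(\mathrm I_\ell)$ Every small tree with all leaves in $X_\ell$ has a closed realization at level $\ell$ that agrees with $f$ on its leaves.

This is vacuous for $\ell=1$. Assume it for some $\ell\le|D|$, and let $Z=X_{\ell+1}\setminus X_\ell$. There are finitely many extensions of $f$ to $Z$. It is therefore enough to find one that works for any given finite family of small trees with leaves in $X_{\ell+1}$.

For each tree $T$ in the family, order the subsets of its set $\Omega_T$ as in Lemma 3. For a large integer $K$, build the following network.

- For each $z\in Z$ and each $<_z$-increasing map $\varphi:2^{D_z^\ell}\to\{1,\dots,K\}$, create a node $(z,\varphi)$ with domain $D_z^\ell$ and rank $\varphi$.
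- For each $T$ and each increasing map $\psi:2^{\Omega_T}\to\{1,\dots,K\}$, create a copy of $T$. Vertex $v$ has domain $W_v$ and rank $A\mapsto\psi([A]_v)$. Each edge carries the pairs that occur on it in $\Omega_T$.
- Identify each leaf whose variable is $z\in Z$ with the node $(z,\varphi)$ of the same rank. Pin each leaf whose variable is $x\in X_\ell$ to $f(x)$.

The network is ranked: $[A]_v\subseteq[A+P]_{v'}$, and equality forces $A+P-P=A$.

We check the hypothesis of Lemma 2. It suffices to respect any $s$ of the pins of a tree. Indeed, if more pins are required, apply $t$ to $s+1$ realizations that each omit a different one, and use induction.

So choose at most $s$ pinned vertices. The subtree they span, cut at the chosen vertices, splits into small trees with leaves in $X_\ell$. Realize these by $(\mathrm I_\ell)$. Since $D_v^\ell\subseteq W_v$ and the edge relations are graphs of coordinate projections, the result is a realization in the closure. It extends to the rest of the tree, because every relation projects onto its domains.

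Lemma 2 now gives a solution of the closure that respects the pins. For each $z$, color the $2^{|D_z^\ell|}$-element subsets of $\{1,\dots,K\}$ by the value at the node $(z,\varphi)$ whose rank has that image. If $K$ is large enough, Ramsey's theorem gives a set $Y$, of any prescribed size, on which all these colorings are constant. Let $f(z)$ be the constant color.

For each $T$, a copy whose map $\psi$ has image in $Y$ supplies a closed realization at level $\ell+1$ that agrees with $f$ on the leaves. This proves $(\mathrm I_{\ell+1})$.

Finally, $X_{|D|+1}$ contains all variables. The star of a constraint $c=R(x_1,\dots,x_k)$ is a small tree, with its edge taken twice if $k=1$. Hence $(f(x_1),\dots,f(x_k))\in\langle D_c^{|D|+1}\rangle\subseteq R$, and $f$ solves $\mathcal F$. □

## Limits of Local Search Design

Theorem 1 reduces exponential lower bounds to statements about distributions on a single relation. We use the following lemma to avoid near-ties.

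**Lemma 4.** *Let $p$ be a distribution on $k$ points, let $h_1,\dots,h_L$ be functions on these points, and let $0<\gamma<1$. One can multiply the masses by factors in $[1,1+\gamma]$ and renormalize so that every $h_j$ is $\varepsilon$-clear, where $\varepsilon=\gamma/(5kL)$.*

*Proof.* Choose the factors $\xi$ independently and uniformly. Let $A=\sum p|h_j|$, which we may assume positive. Some term is at least $A/k$. Conditioning on the other factors shows that $|\sum p\xi h_j|<2\varepsilon A$ has probability at most $4\varepsilon k/\gamma<1/L$. Also $\sum p\xi|h_j|\le2A$. A union bound finishes the proof. □

A relation is *pp-definable* from $\Gamma$ if it is defined by a conjunction of constraints and equalities, with some variables existentially quantified.

**Lemma 5.** *Adding a nonempty pp-definable relation to $\Gamma$ preserves scorability with $Q$.*

*Proof.* Fix $\gamma\in(0,1)$, and take a strict score that is $\varepsilon$-sound for $\Gamma$, with $\varepsilon\le\gamma$ small. Let $\mu$ be a distribution on the new relation whose marginals have $\gamma$-clear winners $a_i$. Extend each tuple to a solution of the defining conjunction.

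By Lemma 4, we can perturb $\mu$ so that every variable of the conjunction has an $\varepsilon$-clear winner. The required $\varepsilon$ depends only on $\gamma$, $|Q|$ and the definition. For $q\neq a_i$ and $h=d(q,\cdot)-d(a_i,\cdot)$, condition (1) gives $\mathrm Eh^+>(1+\gamma)\mathrm Eh^-$ before the perturbation. So $a_i$ still wins afterwards.

By soundness, the values of the winners satisfy every constraint of the conjunction. By uniqueness of winners, they satisfy its equalities. Thus the score is $\gamma$-sound for the new relation. □

**Hard languages:** Two kinds of constraints defeat every constant amount of memory.

**Theorem 3.** *Let $\Gamma$ contain all singleton unary relations. Suppose that, for some $B\subseteq D$, it pp-defines either*

1. *the relation $\kappa(x)\wedge\kappa(y)\Rightarrow\kappa(z)$ on $B$, for a surjection $\kappa:B\to\{0,1\}$; or*
2. *the relations $\kappa(x)+\kappa(y)+\kappa(z)=g$ on $B$ for all $g\in G$, for a surjection $\kappa$ from $B$ onto a nontrivial abelian group $G$.*

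*Then $\Gamma$ is not scorable with any finite label set, so the lower bound of Theorem 1 applies to each of them.*

The first case includes Horn-3-SAT. The second includes every language that contains the singletons and lacks bounded width (Barto and Kozik 2016, Theorem 3.8).

*Proof.* By Lemma 5 we may assume that these relations belong to $\Gamma$. Take a strict $\varepsilon$-sound score with $\varepsilon$ small.

(1) Choose $b_0,b_1$ with $\kappa(b_i)=i$. Consider the distributions on $\{b_0,b_1\}$ with odds $\nu(b_0)/\nu(b_1)=2^{j/L}$, where $j\in\mathbb Z$ and $L=|Q|^2$.

The difference between two labels' penalties is unclear only on an interval of odds whose endpoints have ratio $((1+\varepsilon)/(1-\varepsilon))^2$. For small $\varepsilon$, this interval contains at most one grid point. Thus fewer than $L$ grid points lack a clear winner.

Clear winners have values in $B$, since the relation contains every $(b,b,b)$ with $b\in B$. By strictness and soundness for the singletons, the winning value is $b_1$ for very small odds and $b_0$ for very large odds. So there are two distributions with clear winners, giving $b_0$ masses $p<p'\le2p$, whose winning values have $\kappa=1$ and $\kappa=0$ respectively.

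Choose events $\{x=b_0\}$ and $\{y=b_0\}$ of probability $p$ each, with union of probability $p'$. Let $z=b_0$ exactly on the union, and use $b_1$ in all other cases. This distribution is supported on the relation, but its winners violate it.

(2) Identify $G$ with a set of representatives in $B$. Lemma 4 with $\gamma=1/2$ gives a distribution $\nu\ge2/(3|G|)$ on $G$ with a clear winner $a$. For every $g$, the formula
$$\mu(x,y,z)=\frac{\nu(x)+\nu(y)+\nu(z)-2/|G|}{|G|}\qquad(x+y+z=g)$$
defines a distribution whose three marginals all equal $\nu$. Soundness gives $3\kappa(\mathrm{val}(a))=g$ for every $g$, which is impossible. □

**Memory is necessary:** Both 2-SAT and connected row convex constraints are closed under a majority operation. The memoryless walks for these classes do not extend to all such languages.

**Proposition 1.** *Some binary language on five values has a majority polymorphism but is not scorable without memory.*

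*Proof.* Let $D=\{1,2,3,+,-\}$. The group $S_3$ permutes $1,2,3$, and its odd elements swap the two signs. Let $\Gamma$ consist of the graphs of these six permutations and the relation $D^2\setminus\{(1,1)\}$.

A transposition fixes only one element of $D$, so it fixes no triple of distinct values. We can therefore map such triples to $\{+,-\}$ equivariantly. Send every other triple to its repeated value. This majority operation preserves the six graphs. It returns $1$ only when at least two arguments equal $1$, so it also preserves the last relation.

Suppose a strict memoryless score is $\varepsilon$-sound, with $\varepsilon$ small. Lemma 4 gives a distribution $\nu$ on $\{1,2,3\}$, with all masses below $1/2$, whose six images $\pi\nu$ all have clear winners. By soundness, if $a$ wins for $\nu$, then $\pi(a)$ wins for $\pi\nu$.

None of these winners is $1$, because each $\pi\nu$ can be coupled with itself so as to avoid $(1,1)$. Thus $a$ is a sign. One sign wins for the three even images and the other wins for the three odd images. The expectation of $d(+,\cdot)-d(-,\cdot)$ therefore has opposite strict signs under the average even image and the average odd image. But both averages are uniform on $\{1,2,3\}$. □

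**Near-unanimity is not necessary:** Since the score may depend on $\varepsilon$, it can weigh different kinds of errors on different scales.

**Proposition 2.** *Some language containing all singletons is scorable without memory and has no NU polymorphism.*

*Proof.* On $D=\{0,1,2,3\}$, take the singletons and
$$R=(\{2,3\}\times\{0,1\}^2)\setminus\{(3,1,0)\}.$$
Set $d(b,b)=0$, $d(0,1)=d(1,0)=d(2,3)=1$ and $d(3,2)=2/\varepsilon$. Set $d(q,b)=4/\varepsilon+q$ in the remaining cases.

This score is strict, and a point mass elects its own value. A distribution supported on $\{0,1\}$ or on $\{2,3\}$ has its winner in the same set. If $1$ and $0$ win clearly in the last two coordinates of $R$, then the pair $(1,0)$ has probability at least $\varepsilon$. The first coordinate then equals $2$ with probability at least $\varepsilon$, so $3$ does not win there. Hence the score is $\varepsilon$-sound.

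Suppose $t$ is an NU polymorphism. Let $x,y$ be Boolean vectors that differ in one position, and let $z$ equal $2$ in that position and $3$ elsewhere. Then $t(z)=3$, so $t(x)=1$ implies $t(y)=1$. Changing ones to zeros one at a time gives $t(0,\dots,0)=1$, a contradiction. □

## Conclusion

For repair walks with a uniform start and worst-case selection, the best achievable absorption time is either polynomial or exponential. A decidable condition on scoring rules tells which, for every finite language and every fixed label set. Constant memory puts all near-unanimity languages on the polynomial side. Our label sets and exponents are large, and we have not tried to optimize them.

We have not characterized the languages for which *some* finite label set works. Among languages containing the singletons, this class strictly contains the near-unanimity languages and is strictly contained in those of bounded width. The two obstructions in Theorem 3 are those conjectured to be the only obstacles to solvability in nondeterministic logarithmic space (Larose and Tesson 2009). Whether they are the only obstructions here remains open.
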